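# The Price of Pessimism: Uncertainty Sets versus Arbitrary Assignment Rules under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When affinity scores are noisy, a venue can surround them with an uncertainty set and maximize worst-case welfare. We ask how much this restriction costs compared with an arbitrary rule for turning scores into assignments. We judge a rule by its worst-case expected regret against each assignment separately, and we assume centered Gaussian errors of known covariance and variances at most one.

Suppose there are $n$ papers and $m$ reviewers, and affinities range over the reals. For every rule, one uncertainty set of fixed shape matches its regret against all assignments at once, up to a factor $O(\kappa^{1/4}\log(nm/\varepsilon))$ and an additive $\varepsilon$. Here $\kappa$ is the condition number of the covariance after the best diagonal rescaling, so $\kappa=1$ for independent errors. For independent errors of variance $O(1/\log(nm/\varepsilon))$, the bound also holds against rules that rely on affinities lying in $[0,1]$.

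Each of the two factors is necessary. On some venues with independent errors, every fixed shape loses $\Omega(\log nm)$. On others, every fixed shape loses $\Omega(\kappa^{1/4})$. Both lower bounds allow randomized assignments.

## 1 Introduction

Large conferences assign reviewers by maximizing a sum of estimated affinities. An optimizer favors the pairs whose scores were overestimated, so a few unreliable scores can do considerable harm. Cousins, Payan and Zick [3] proposed a remedy, Reviewer Assignment under Uncertainty (RAU). The venue builds a set of plausible affinity matrices and picks the assignment whose worst welfare over that set is largest. In their experiments with Gaussian errors, true welfare stays high as poor but noisily scored reviewers are added, while the usual linear program deteriorates.

The venue cares about true welfare, and worst-case welfare is only a means to it. The guarantee in [3] bounds the loss in true welfare by the $\mathcal L_1$ diameter of the uncertainty set. It does not say whether another method could do much better. A venue could denoise the scores, run tests to decide which scores to trust, or validate many candidate assignments against one another. Does it give anything up by committing to maximin?

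To answer this we need a way to compare rules. A single worst-case regret is too coarse, since it does not distinguish pessimism from trusting the scores [14]. A comparison on each true matrix is too fine, since a rule that ignores the data is perfect on some matrices. We use the *regret profile*, which records for every assignment $A$ how far the rule can fall behind $A$ in expectation. Robustness to noisy reviewers is a property of this profile: regret should be small against assignments that avoid them.

### 1.1 Our Contributions

We show that under independent Gaussian errors, maximin rules reproduce every attainable profile up to a logarithmic factor and a small additive term (Theorem 2). For affinities in $[0,1]$, this factor requires a mild bound on the variances. The competing rule is unrestricted, and its profile may be any function on the exponentially many assignments. Up to the same losses, a profile is attainable exactly when a single Gaussian expectation is small.

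For correlated Gaussian errors and real affinities, the factor grows only with the fourth root of the condition number (Theorem 3). Both upper bounds hold for any family of $0/1$ vectors with equally many ones, such as the spanning trees or the perfect matchings of a graph.

We then show that, among uncertainty sets of fixed shape, the logarithm is necessary (Theorem 4) and so is the fourth root (Theorem 5). These bounds also cover the fractional relaxation that [3] solves and rounds. We prove them on separate instances, and do not show that their product is necessary.

Our results are statistical. The sets we construct can have exponentially many facets. Proofs appear in the appendix.

### 1.2 Related Work

Lobo et al. [9] extend RAU to group fairness and give faster optimization methods. They take the uncertainty model as given.

The closest work studies pessimism in offline decision problems. Xiao et al. [14] justify it for choosing a single arm through a weighted minimax criterion. Li, Ma and Srebro [7] show that $\ell_\infty$ confidence sets are nearly minimax over several norm-constrained classes of linear problems. These results concern particular profiles. Mahdian, Mao and Wang [10] show that subtracting fixed offsets approximates minimax regret within a constant, when one item is chosen under arbitrary independent noise.

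Assignment differs from choosing among unrelated items. Welfare is additive, so a rule can profit by recombining parts of different assignments. Both of our lower bounds exploit this.

Van Parys et al. [13] and Sutter et al. [12] prove that distributionally robust optimization is optimal in an asymptotic sense based on out-of-sample disappointment. Regret that depends on the comparator has been studied in online learning [5].

Our upper bounds use chaining with mutual information [1] and the I-MMSE identity [4]. Liu [8] and Zadik [15] relate Gaussian suprema to rate-distortion and to estimation error. Our new step is to bound that estimation error by the regret of an arbitrary assignment rule. The lower bounds use the convex potential of a maximizing rule, as in mechanism design [11], together with Gaussian data splitting [6] and the Johnson bound from list decoding.

## 2 Assignment Rules and Their Regret

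A venue has $n$ papers and $m$ reviewers. We treat matrices as vectors of length $D\doteq nm\ge2$, indexed by pairs $e$. Coverage requirements, load bounds and conflicts determine a nonempty set $\mathcal A\subseteq\{0,1\}^D$ of assignments, all with the same number of ones. The welfare of $A$ under affinities $S$ is $\langle S,A\rangle$. We omit the factor $1/n$ used in [3].

The venue observes $\hat S=S+Z$, where $S$ is unknown and $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma$ known. A *rule* is a measurable map $x:\mathbb R^D\to\operatorname{conv}\mathcal A$. A fractional output is implemented by any rounding that preserves expectations.

**Definition (Regret Profile).** The profile of a rule $x$ over $\Theta\subseteq\mathbb R^D$ is
$$\rho(A)\doteq\sup_{S\in\Theta}\ \mathbb E\,\langle S,\;A-x(S+Z)\rangle,\qquad A\in\mathcal A.$$

We use $\Theta=[0,1]^D$ and $\Theta=\mathbb R^D$. In both cases $\rho\ge0$.

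**Definition (Maximin Rule).** A *shape* is a nonempty closed convex set $U\subseteq\mathbb R^D$ whose support function $h_U(x)\doteq\sup_{z\in U}\langle z,x\rangle$ is finite at some assignment. A *maximin rule* of shape $U$ outputs a maximizer of
$$\inf_{S'\in\hat S-U}\langle S',x\rangle=\langle\hat S,x\rangle-h_U(x),$$
either over $\mathcal A$ (integral) or over $\operatorname{conv}\mathcal A$ (fractional).

The shape may depend on $\mathcal A$ and $\Sigma$, but not on $\hat S$. Some restriction of this kind is needed, since every deterministic integral rule is maximin for a singleton that depends on the data. Boxes, spheres and ellipsoids placed around $\hat S$ all have fixed shape. Their intersections with the unit hypercube do not. If $\mathbb P(Z\notin U)<\delta$, then $\hat S-U$ is a $(\delta,0)$ uncertainty set in the terminology of [3].

For a penalty $\pi:\mathcal A\to\mathbb R\cup\{\infty\}$ that is not identically infinite, define
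$$\Gamma(\pi)\doteq\mathbb E\max_{A\in\mathcal A}\bigl(\langle Z,A\rangle-\pi(A)\bigr).$$
This is the overestimation that survives the penalty. The usual analysis of pessimism takes the following form.

**Proposition 1 (From Penalties to Uncertainty Sets).** *For every such $\pi$ and every $\delta\in(0,1)$, there is a polyhedral shape $U$ with $\mathbb P(Z\notin U)<\delta$ whose integral and fractional maximin rules have profile at most $\pi+\Gamma(\pi)$ over $\mathbb R^D$.*

The choice of shape matters. Consider one paper that needs one review. One reviewer is scored exactly, and the other $m-1$ have independent errors of standard deviation $\sigma\le1$. The $95\%$ confidence ellipsoid penalizes each noisy reviewer by $\Theta(\sigma\sqrt m)$, and over $\mathbb R^D$ its regret against them is of that order. A penalty of $\sigma\sqrt{2\ln(m/\varepsilon)}$ on the noisy reviewers already gives $\Gamma\le\varepsilon$.

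## 3 Uncertainty Sets that Match Any Rule

Proposition 1 says that a profile is attainable when $\Gamma$ is small. Our main results are converses.

### 3.1 Independent Errors

**Theorem 2 (Universality under Independent Errors).** *Suppose the entries of $Z$ are independent, with standard deviations at most $\sigma\le1$. Let $\varepsilon\in(0,\frac12]$ and $\Lambda\doteq\ln(nm/\varepsilon)$. There is*
$$C=O\bigl(\Lambda\,(1+\sigma\sqrt\Lambda)\bigr)$$
*such that the profile $\rho$ of every rule over $[0,1]^D$ satisfies $\Gamma(C\rho)\le\varepsilon$. Hence, for every $\delta\in(0,1)$, there is a $(\delta,0)$ uncertainty set of fixed shape whose maximin rules have expected regret at most $C\rho(A)+\varepsilon$ against every $A\in\mathcal A$.*

The factor is $O(\Lambda)$ when $\sigma=O(\Lambda^{-1/2})$, however unequal the variances are.

The proof turns the rule into an estimator. Draw a random assignment $t$, raise the affinities of its pairs, and lower all the others. The rule's regret against $t$ is then a weighted Hamming distance from $t$. A rule with small regret therefore recovers $t$ well at every signal strength, and such a $t$ cannot be strongly correlated with the noise.

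### 3.2 Correlated Errors

Let $\kappa(\Sigma)$ be the least $\kappa\ge1$ such that $Q\preceq\Sigma\preceq\kappa Q$ for some nonnegative diagonal matrix $Q$. It equals $1$ for independent errors. It never exceeds the condition number of the correlation matrix of the noisy entries.

**Theorem 3 (Universality under Correlated Errors).** *Suppose all variances are at most $1$ and $\kappa\doteq\kappa(\Sigma)<\infty$. Let $\varepsilon\in(0,\frac12]$. There is*
$$C=O\bigl(\kappa^{1/4}\ln(nm/\varepsilon)\bigr)$$
*such that the profile $\rho$ of every rule over $\mathbb R^D$, unless identically infinite, satisfies $\Gamma(C\rho)\le\varepsilon$. The conclusion of Theorem 2 then holds with this $C$.*

Simply comparing $\Sigma$ with $Q$ would lose $\kappa^{1/2}$. To do better, we use the fact that a weighted squared distance is an affine function on $\{0,1\}^D$. Affinities can therefore imitate a quadratic penalty that holds the rule near the current estimate of $t$. A rule with small regret must then improve that estimate at a definite rate as information arrives.

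## 4 Limits of Maximin Assignment

In both theorems below, $c>0$ is an absolute constant, $m=n$, each paper needs one review, and each reviewer can supply one.

**Theorem 4 (The Logarithm Is Necessary).** *For infinitely many $n$, there are a venue with independent Gaussian errors of standard deviation at most $n^{-1/2}$, a set $\mathcal T\subseteq\mathcal A$, and a number $R\ge1/n$ such that:*

1. *Some rule has profile at most $R$ on $\mathcal T$, even over $\mathbb R^D$.*
2. *Every maximin rule, integral or fractional, has profile at least $cR\ln n$ at some member of $\mathcal T$, even over $[0,1]^D$.*

Taking $\varepsilon=1/n$ shows that the factor in Theorem 2 is tight for these variances.

The assignments in $\mathcal T$ are built in $\Theta(\log n)$ levels, and each level encodes the earlier ones. A maximin rule pays for the noise at every level. The better rule uses a dichotomy: either a level costs almost nothing, or its scores reveal most of the earlier levels.

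**Theorem 5 (The Fourth Root Is Necessary).** *For every sufficiently large $\kappa$, there are a venue with $n=O(\kappa^{3/2}\log\kappa)$, Gaussian errors with variances at most $1$ and $\kappa(\Sigma)\le\kappa$, a set $\mathcal T\subseteq\mathcal A$, and a number $R\ge1$ such that, over $\mathbb R^D$:*

1. *Some rule has profile at most $R$ on $\mathcal T$.*
2. *Every maximin rule, integral or fractional, has profile at least $c\kappa^{1/4}R$ at some member of $\mathcal T$.*

In particular, with unrestricted correlations, the cost of maximin can be polynomial in the size of the venue.

## 5 Conclusion

Under independent Gaussian errors of moderate variance, a venue can meet any attainable regret profile up to a logarithmic factor and a small additive term, just by choosing the shape of its uncertainty set. That shape need not be the confidence ellipsoid. Strong correlation changes the answer, and the worst-case loss is $\kappa^{1/4}$ up to the logarithm.

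Three questions remain open. Are the two factors necessary simultaneously? Do the lower bounds extend to sets truncated to the unit hypercube? Which profiles can be matched by shapes for which maximin is solvable in polynomial time?

## References

1. A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.
2. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
3. C. Cousins, J. Payan, Y. Zick. Into the unknown: Assigning reviewers to papers with uncertain affinities. arXiv:2301.10816.
4. D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
5. W. Koolen. The Pareto regret frontier. NeurIPS, 2013.
6. J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: Splitting a single data point. arXiv:2112.11079.
7. G. Li, C. Ma, N. Srebro. Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. arXiv:2205.10671.
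8. J. Liu. Simple and sharp generalization bounds via lifting. Preprint, 2025.
9. E. Lobo, J. Payan, C. Cousins, Y. Zick. Fair and welfare-efficient constrained multi-matchings under uncertainty. arXiv:2411.02654.
10. M. Mahdian, J. Mao, K. Wang. Regret minimization with noisy observations. arXiv:2207.09435.
11. J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. J. Math. Econ., 1987.
12. T. Sutter, B. Van Parys, D. Kuhn. A Pareto dominance principle for data-driven optimization. arXiv:2010.06606.
13. B. Van Parys, P. Mohajerin Esfahani, D. Kuhn. From data to decisions: Distributionally robust optimization is optimal. arXiv:1704.04118.
14. C. Xiao, Y. Wu, T. Lattimore, B. Dai, J. Mei, L. Li, C. Szepesvári, D. Schuurmans. On the optimality of batch policy optimization algorithms. arXiv:2104.02293.
15. I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.

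## Appendix A: Missing Proofs

Section A.1 proves Proposition 1, Section A.2 the upper bounds, and Section A.3 the lower bounds. We write $\|v\|_M^2\doteq v^{\mathsf T}Mv$.

### A.1 From Penalties to Uncertainty Sets

**Proof of Proposition 1.** Let
$$U\doteq\{z:\langle z,B\rangle\le\pi(B)+c\ \text{ for all }B\in\mathcal A\},$$
with $c$ large enough that $\mathbb P(Z\notin U)<\delta$. Let $\hat x$ be the output of a maximin rule, so $h_U(\hat x)$ is finite.

By linear programming duality, $\hat x=\sum_B\lambda_BB$ for some $\lambda\ge0$ with $h_U(\hat x)=\sum_B\lambda_B(\pi(B)+c)$. All assignments have equally many ones, so $\sum_B\lambda_B=1$. Since $h_U(A)\le\pi(A)+c$, optimality of $\hat x$ gives
$$\langle S,A-\hat x\rangle\le\pi(A)-\langle Z,A\rangle+\sum_B\lambda_B\bigl(\langle Z,B\rangle-\pi(B)\bigr).$$
Bound the average by the maximum and take expectations. ∎

### A.2 Matching an Arbitrary Rule

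Let $t=t(Z)$ maximize $\langle Z,A\rangle-C\rho(A)$, and put $\bar\rho\doteq\mathbb E\rho(t)$. For both theorems it suffices to prove
$$\mathbb E\langle Z,t\rangle\le C\bar\rho+\varepsilon.\tag{1}$$
We prove this for every random assignment $t(Z)$ with $\bar\rho<\infty$. Throughout, $q\doteq D/\varepsilon\ge4$.

The rule enters in one way only. If $S\in\Theta$ is random, and $x$ is the rule's output on $S$ plus fresh noise independent of $(S,t)$, then
$$\mathbb E\langle S,t-x\rangle\le\bar\rho.\tag{2}$$

We use the I-MMSE identity [4] in the following form. Let $M$ be a fixed matrix. Suppose we observe $uMt+B(u)$ as $u$ increases, together with some side information, where $B$ is a standard Brownian motion independent of $t$ and the side information. Then the mutual information with $t$ grows at rate $\frac12\mathbb E\|M(t-\mu)\|_2^2$, where $\mu$ is the current posterior mean of $t$.

**Lemma 6 (Chaining).** *Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_J$ be observations that are conditionally independent of $Z$ given $t$, and let $\mathcal F_{-1}$ be trivial. Put*
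$$\mu_j\doteq\mathbb E[t\mid\mathcal F_j],\qquad V_j\doteq\mathbb E\|t-\mu_j\|_\Sigma^2,\qquad I_j\doteq I(t;\mathcal F_j).$$
*Then for all $s_0,\dots,s_J>0$,*
$$\mathbb E\langle Z,t\rangle\le\sum_{j=0}^J\Bigl(\frac{I_j}{s_j}+\frac{s_jV_{j-1}}2\Bigr)+\sqrt{DV_J}.$$

*Proof.* Let $\Delta\doteq\mu_j-\mu_{j-1}$. If $Z$ and $\Delta$ were independent, then $\exp(s\langle Z,\Delta\rangle-s^2\|\Delta\|_\Sigma^2/2)$ would have mean one. The variational formula for relative entropy [2] and data processing therefore give
$$s\,\mathbb E\langle Z,\Delta\rangle-\tfrac{s^2}2\,\mathbb E\|\Delta\|_\Sigma^2\le I(Z;\Delta)\le I_j.$$
Also $\mathbb E\|\Delta\|_\Sigma^2=V_{j-1}-V_j\le V_{j-1}$. Take $s=s_j$ and sum over $j$. Finally, $\mathbb E\langle Z,\mu_{-1}\rangle=0$, and $\mathbb E\langle Z,t-\mu_J\rangle\le\sqrt{DV_J}$ by Cauchy–Schwarz. ∎

**Proof of Theorem 2.** Let $\sigma_e$ be the standard deviation of $Z_e$. Define
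$$b\doteq8\sqrt{\ln q},\qquad\gamma\doteq\max(1,b\sigma),\qquad a_e(s)\doteq\min(s\sigma_e,b).$$
Let $\mathcal F(s)$ record, for each $e$, the process $ut_e+B_e(u)$ up to time $a_e(s)^2$. The Brownian motions are independent of each other and of $Z$. Let $v_e(s)$ be the mean squared error of the posterior mean of $t_e$, and let $V(s)\doteq\sum_e\sigma_e^2v_e(s)$.

*Regret bounds the estimation error.* Set
$$S_e\doteq\tfrac12+\frac{\sigma_ea_e(s)}\gamma\bigl(t_e-\tfrac12\bigr)\in[0,1].$$
Since $\gamma\ge1$, the rule's input can be simulated from $\mathcal F(s)$ by rescaling and adding independent noise. Hence $\mathbb E|t_e-x_e|\ge\mathbb E(t_e-x_e)^2\ge v_e(s)$. The constant $\frac12$ contributes nothing to (2), and $(t_e-\frac12)(t_e-x_e)=\frac12|t_e-x_e|$. So (2) yields
$$\sum_{e:\,s\sigma_e<b}s\,\sigma_e^2\,v_e(s)\le2\gamma\bar\rho.\tag{3}$$

By the I-MMSE identity, applied to each coordinate with the others as side information, the left side of (3) is the derivative of $I(t;\mathcal F(s))$ at all but finitely many $s$. Thus $I(t;\mathcal F(s))\le2\gamma\bar\rho s$.

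If $s\sigma_e\ge b$, a threshold test recovers $t_e$ with error probability at most $e^{-b^2/8}=q^{-8}$, so $v_e(s)\le q^{-8}$. Consequently
$$V(s)\le\min\Bigl(\frac{2\gamma\bar\rho}s,\ \frac{Db^2}{s^2}\Bigr)+Dq^{-8}.$$

*Chaining.* Apply Lemma 6 with $s_j\doteq2^j/q$ and $\mathcal F_j\doteq\mathcal F(s_j)$. Let $J$ be least with $s_J\ge4qb$, so $J=O(\ln q)$ and $s_J<8qb$. Since $V_{-1}\le D/4$,
$$\mathbb E\langle Z,t\rangle\le4(J+1)\gamma\bar\rho+\frac D{8q}+s_JDq^{-8}+\frac{Db}{s_J}+Dq^{-4}.$$
The last four terms are at most $\varepsilon/8$, $\varepsilon/32$, $\varepsilon/4$ and $\varepsilon/64$. This proves (1) with $C=4(J+1)\gamma$, and Proposition 1 supplies the uncertainty set. ∎

**Proof of Theorem 3.** Fix a diagonal $Q$ with $Q\preceq\Sigma\preceq\kappa Q$. Using independent Brownian motions, define
$$Y(u)\doteq u\Sigma^{1/2}t+B(u),\qquad Y'(u)\doteq uQ^{1/2}t+B'(u).$$
Let $\mathcal F(u,r)$ record $Y$ up to time $u$ and $Y'$ up to time $r^2$. Write $\mu(u,r)$ for the posterior mean of $t$, and let $V(u,r)\doteq\mathbb E\|t-\mu(u,r)\|_\Sigma^2$.

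*Step 1: the diagonal channel.* Take $S\doteq rQ(t-\frac12\mathbf 1)$. Since $\Sigma\succeq Q$, the rule's input can be simulated from $\mathcal F(0,r)$. The argument for (3) gives, for all $u\ge0$,
$$r\,\mathbb E\|t-\mu(u,r)\|_Q^2\le2\bar\rho,\qquad I(t;\mathcal F(0,r))\le2\bar\rho r.\tag{4}$$

*Step 2: the error must decrease.* Fix $h>0$. Put $\mu\doteq\mu(u,r)$ and $\mu'\doteq\mu(u+h^2,r)$, and take
$$S\doteq h\Sigma(t-\mu)-rQ(\mathbf 1-2\mu).$$
Because $A_e^2=A_e$, the welfare $\langle S,A\rangle$ equals
$$f(A)\doteq h\langle\Sigma(t-\mu),A-\mu\rangle-r\|A-\mu\|_Q^2$$
up to a term that does not depend on $A$. By (4), $\mathbb Ef(t)\ge hV(u,r)-2\bar\rho$.

The vector $h^{-1}\Sigma^{1/2}\bigl(Y(u+h^2)-Y(u)\bigr)$ equals $h\Sigma t$ plus fresh $\mathcal N(0,\Sigma)$ noise. So we may realize the rule's input as a function of $\mathcal F(u+h^2,r)$. Let $\hat A$ be its rounded output. In $\mathbb Ef(\hat A)$ we can then replace $t$ by $\mu'$. Cauchy–Schwarz and $\Sigma\preceq\kappa Q$ give
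$$\mathbb Ef(\hat A)\le\mathbb E\bigl[h\sqrt\kappa\,\|\mu'-\mu\|_\Sigma\|\hat A-\mu\|_Q-r\|\hat A-\mu\|_Q^2\bigr]\le\frac{\kappa h^2}{4r}\,\mathbb E\|\mu'-\mu\|_\Sigma^2.$$
By (2), $\mathbb Ef(t)-\mathbb Ef(\hat A)\le\bar\rho$. Therefore
$$V(u,r)\le\frac{3\bar\rho}h+\frac{\kappa h}{4r}\bigl(V(u,r)-V(u+h^2,r)\bigr).\tag{5}$$

*Step 3: balancing the channels.* Let $N\doteq\lceil\sqrt\kappa\rceil$ and $s_j\doteq2^{j+1}q^{-8}$ for $j\ge-1$. Put $u_{-1}\doteq0$, and for $j\ge0$ define
$$u_j\doteq u_{j-1}+s_j^2,\qquad r_j\doteq\sqrt N\,s_j,\qquad\mathcal F_j\doteq\mathcal F(u_j,r_j).$$
Use (5) with $r=r_j$ and $h=s_j/\sqrt N$, so that $\kappa h/(4r)\le N/4$. Exactly $N$ steps of length $h^2$ lead from $u_{j-1}$ to $u_j$. Average (5) over these steps. Since $V$ is nonincreasing in both arguments,
$$V_j\le\frac{3\sqrt N\bar\rho}{s_j}+\frac{V_{j-1}}4.$$
As $V_{-1}\le D^2$, induction gives $s_jV_j\le H\doteq6\sqrt N\bar\rho+q^{-8}D^2$ for all $j\ge-1$. By (4) and the I-MMSE identity,
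$$I_j\le2\bar\rho r_j+\tfrac12\sum_{i=0}^js_i^2V_{i-1}\le\bigl(2\sqrt N\bar\rho+2H\bigr)s_j.$$
Each summand in Lemma 6 is therefore at most $4H$.

Let $J$ be least with $s_J\ge2q$, so $J+1\le10\log_2q$. Estimating $\Sigma^{1/2}t$ by $Y(u_J)/u_J$ shows that $V_J\le D/s_J^2$, and hence $\sqrt{DV_J}\le\varepsilon/2$. Also $4(J+1)q^{-8}D^2\le\varepsilon/2$. This proves (1) with $C=24(J+1)\sqrt N$. ∎

### A.3 Lower Bounds for Maximin Rules

Both lower bounds start from the problem of choosing $v\in\{\pm1\}^d$ to maximize $\langle\theta,v\rangle$, where $\theta$ is observed with centered Gaussian error $\zeta$. We turn this problem into a venue.

Take $J\doteq\lceil\ln(2d^2)\rceil$ parallel directed chains from a source to a sink. Each chain has an entry arc, then $d$ diamonds, then an exit arc. A diamond consists of two branches of two arcs each, labeled $+$ and $-$.

Every vertex except the sink is a paper, and every vertex except the source is a reviewer. The permitted pairs are the arcs and the pairs $(y,y)$ for internal vertices $y$. Since the graph is acyclic, assignments correspond to source–sink paths. We write them as $(j,v)$, where $j$ is the chain and $v\in\{\pm1\}^d$ lists the branches. Note that $n=m=J(3d+1)+1$.

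The welfare of $(j,v)$ has the form $\beta_j+\langle\theta_j,v\rangle$, with $\beta_j$ and $\theta_j$ linear in $S$. Give each chain an independent copy of $\zeta$. Place error $2\zeta_a$ on the first arc of the $+$ branch of diamond $a$, and no error elsewhere. Then $\theta_j$ is observed with error $\zeta$, and the welfare of $(j,v)$ is observed with error $\langle\zeta,\mathbf 1+v\rangle$.

**Lemma 7 (Parallel Chains).** *Suppose $\operatorname{Var}\langle\zeta,v\rangle\le\eta^2\le1$ for all $v\in\{\pm1\}^d$. Let $T\subseteq\{\pm1\}^d$ be such that $\max_{t\in T}\langle\zeta,t\rangle$ is nonnegative and has mean $\omega$. Put $\mathcal T\doteq[J]\times T$.*

*(a) Every maximin rule has profile at least $(\omega-10)/6$ somewhere on $\mathcal T$, over $[-2d,2d]^D$.*

*(b) Suppose a procedure maps $\theta+\sqrt2\zeta$ to at most $N$ candidates in $\{\pm1\}^d$. Suppose the best candidate has expected regret at most $R_0$ against each $t\in T$, for every $\theta$. Then some rule has profile at most $R_0+4\eta\sqrt{\ln(JN)}$ on $\mathcal T$, over $\mathbb R^D$.*

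*Proof.* (a) Averaging the variance bound over $v$ gives $\mathbb E\|\zeta\|_2^2\le1$, so $\omega\le d$. Suppose a maximin rule $x$ has profile at most $R$ on $\mathcal T$. We may assume $0<R\le d$.

Let $\Phi(y)$ be the optimal value of the rule's objective on input $y$. Then
$$\Phi(y')\ge\Phi(y)+\langle y'-y,x(y)\rangle.\tag{6}$$
So $\Psi(S)\doteq\mathbb E\Phi(S+Z)$ is convex, with subgradient $\mathbb Ex(S+Z)$.

Let $t(\zeta)$ be a maximizer over $T$, and let $t_1,\dots,t_J$ be independent copies of it. Let $L_j$ have entry $-1$ on the first arc of each branch of chain $j$ that $t_j$ avoids, and zero elsewhere. Put $S_i\doteq2d\,(L_1+\dots+L_i)$. We bound $\Psi(S_0)-\Psi(S_J)$ from both sides.

*Upper bound.* Under $\lambda\sum_jL_j$, the assignment $(1,t_1)$ has welfare zero. The regret bound shows that the slope of $\lambda\mapsto\Psi(\lambda\sum_jL_j)$ is at least $-R/\lambda$ almost everywhere on $(0,2d]$. It is also at least $-d$. Integrating, with a split at $1/d$, gives
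$$\Psi(S_0)-\Psi(S_J)\le1+R\ln(2d^2)\le J(1+R).\tag{7}$$

*Lower bound.* Fix $i$ and condition on $t_1,\dots,t_{i-1}$. Let $E$ have entry $2R$ on the entry arc of chain $i$, and zero elsewhere. Let $\zeta$ be the error of chain $i$ in $Z$, and couple $t_i=t(\zeta)$. Obtain $Z'$ from $Z$ by replacing $\zeta$ with an independent copy $\zeta'$. Then $Z'$ is independent of $\zeta$.

Consider $x(S_i+E+Z')$. Let $w$ be its mass on chain $i$, and let $v_a$ be the mass on the $+$ branch of diamond $a$ minus the mass on its $-$ branch. The total mass on the branches that $t_i$ avoids is $o\doteq\frac12\|v-wt_i\|_1\le d$.

Under $S_i+E$, this output has welfare at most $2Rw$, while $(i,t_i)$ has welfare $2R$. The output depends on $\zeta$ only through $t_i$, so $\mathbb E[w\mid\zeta]\ge\frac12$. By (6),
$$\begin{aligned}\Phi(S_{i-1}+E+Z)-\Phi(S_i+E+Z')&\ge2d\,o+\langle\zeta-\zeta',w\mathbf 1+v\rangle\\&\ge w\langle\zeta-\zeta',\mathbf 1+t_i\rangle+2o\,\bigl(d-\|\zeta-\zeta'\|_2\bigr).\end{aligned}$$
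The first term has mean at least $\omega/2-3$. The second is at least $-\frac12\|\zeta-\zeta'\|_2^2$, so its mean is at least $-1$.

Adding $E$ raises $\Psi$ by between $0$ and $2R$. Hence
$$\mathbb E[\Psi(S_{i-1})-\Psi(S_i)]\ge\omega/2-4-2R.$$
Sum over $i$ and compare with (7). This gives $3R\ge\omega/2-5$.

(b) Draw an independent copy $Z''$ of $Z$. The matrices $\hat S\pm Z''$ have independent errors, each of covariance $2\Sigma$. Use the first to run the procedure on every chain. Use the second to select the candidate of highest estimated welfare.

Given the first matrix, each of the at most $JN$ estimates has a centered Gaussian error of variance at most $8\eta^2$. The expected loss from selection is at most the expected maximum of these errors, which is at most $4\eta\sqrt{\ln(JN)}$. ∎

**Proof of Theorem 4.** Let $L$ be large. For levels $k=1,\dots,L$ and stages $i\ge1$, define
$$N_k\doteq2^{L+k},\qquad g_i\doteq2^{4^i},\qquad G_i\doteq g_1\cdots g_i,\qquad\Delta_i\doteq9\cdot4^i,$$
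with $G_0\doteq1$ and $\Delta_0\doteq0$. Then $2^{\Delta_i}=g_i^9$ and $G_{i-1}\le g_i^{1/3}$. Let $I$ be least with $\Delta_{I+1}\ge L$, so that $g_I^9<2^L$.

A *message* is a tuple $(s_1,\dots,s_L)$ with $s_k\in\{\pm1\}^{N_k}$. Its prefix of length $p$ is $(s_1,\dots,s_p)$, which is empty if $p\le0$.

*Step 1: masks.* Fix $k$ and $1\le i\le I$, and write $g\doteq g_i$ and $N\doteq N_kG_{i-1}$. For sign vectors $u,u'$ consisting of $N$ groups of $g$ entries, let
$$\psi(u,u')\doteq\frac1N\sum_{j=1}^N\bigl(\langle u_j,u'_j\rangle^2-g\bigr).$$
This is the inner product of the feature vectors $N^{-1/2}(u_{ja}u_{jb})_{j,\,a\ne b}$, which have norm at most $g$.

To every prefix of length $k-\Delta_i$ we assign one such sign vector, its *mask*, so that masks of distinct prefixes satisfy $\psi\le1/(2g^2)$. Uniformly random masks achieve this with positive probability. Indeed, a prefix has fewer than $2N/g^9$ bits, so there are at most $e^{3N/g^9}$ pairs. By Hoeffding's inequality each pair fails with probability at most $e^{-N/(2g^8)}$, and $g\ge16$.

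For any sign vector $X$, at most $2g^4$ masks $u$ satisfy $\psi(X,u)\ge1$. If $\ell$ masks do, then summing their feature vectors and applying Cauchy–Schwarz gives
$$\ell^2\le g^2\bigl(\ell g^2+\ell^2/(2g^2)\bigr),$$
so $\ell\le2g^4$.

*Step 2: the set $T$.* Encode level $k$ of a message as follows. Start with $v^{(0)}\doteq s_k$. At stage $i=1,\dots,I$, replace the $j$th entry of $v^{(i-1)}$ by that entry times the $j$th group of the mask of the message's prefix of length $k-\Delta_i$. The result $v^{(I)}$ has $N_kG_I$ entries.

Concatenate the levels, and let $T$ be the set of all encodings. The dimension is $d\le2^{3L+1}$.

Let $\zeta$ have independent entries, with standard deviation $1/(N_k\sqrt{G_I})$ on level $k$. Then $\operatorname{Var}\langle\zeta,v\rangle=\sum_k1/N_k$, so we may take $\eta^2=2^{-L}$.

The masks of level $k$ depend only on earlier levels. Choosing $s_1,s_2,\dots$ greedily, we therefore gain at level $k$ the absolute values of $N_k$ Gaussians of standard deviation $1/N_k$. So the maximum over $T$ is nonnegative, and $\omega\ge L\sqrt{2/\pi}$.

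*Step 3: each level is cheap or informative.* Fix $\theta$ and a message with encoding $t$. Let $y\doteq\theta+\sqrt2\zeta$, and let $y_k,\theta_k$ denote the parts on level $k$.

For $0\le i\le I$, the masks of the stages above $i$ define a linear map $M$ with $Mv^{(i)}=v^{(I)}$. Its columns are signed indicators of disjoint sets of size $G_I/G_i$. Put
$$X_{k,i}\doteq\operatorname{sign}(M^{\mathsf T}y_k),\qquad f\doteq\mathbb EX_{k,i}.$$
The *stage-$i$ guess* for level $k$ is $MX_{k,i}$. Its expected regret against $t$ on that level is $r_{k,i}\doteq\langle M^{\mathsf T}\theta_k,v^{(i)}-f\rangle$. The entries of $M^{\mathsf T}y_k$ have independent errors of standard deviation $\sqrt2/(N_k\sqrt{G_i})$.

We need a scalar inequality. Let $z\doteq\mathbb E\operatorname{sign}(u+\xi)$, where $u\in\mathbb R$ and $\xi$ is standard normal. The Gaussian tail is log-concave, so $\ln(1-z)\le-\sqrt{2/\pi}\,u$. The function $-(1-z)\ln(1-z)$ has value $0$ and slope $1$ at zero, and its second derivative is at most $-\frac12$ on $(-1,1)$. Thus
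$$u(1-z)\le\sqrt{\pi/2}\,\bigl(z-z^2/4\bigr).$$
Applying this to each entry gives
$$r_{k,i}\le\frac{\sqrt\pi}{N_k\sqrt{G_i}}\Bigl(\langle f,v^{(i)}\rangle-\tfrac14\|f\|_2^2\Bigr).$$
In particular, $r_{k,0}\le2$.

For $i\ge1$, let $u$ now denote the true stage-$i$ mask. In group $j$ we have $v^{(i)}_j=\pm u_j$, so
$$\langle f_j,v_j^{(i)}\rangle\le1+\tfrac14\langle f_j,u_j\rangle^2,\qquad\mathbb E\langle(X_{k,i})_j,u_j\rangle^2-g_i=\langle f_j,u_j\rangle^2-\|f_j\|_2^2.$$
Summing over the $N_kG_{i-1}$ groups,
$$r_{k,i}\le\sqrt{\pi G_{i-1}/g_i}\,\Bigl(1+\tfrac14\mathbb E\psi(X_{k,i},u)\Bigr).$$

Call $(k,i)$ *informative* if $\mathbb E\psi(X_{k,i},u)\ge2$. This depends only on $\theta$ and the message. We obtain the following dichotomy.

- If $(k,i)$ is not informative, then $r_{k,i}\le3g_i^{-1/3}$.
- If it is informative and $k>\Delta_i$, then by Hoeffding's inequality $\psi(X_{k,i},u)\ge1$ except with probability $e^{-2N_k/g_i^4}\le e^{-2^L}$.

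*Step 4: generating candidates.* The procedure explores prefixes, starting from the empty one. At a prefix of length $p$, for each $k>p$ let $i=i(k-p)$ be the stage with $\Delta_i<k-p\le\Delta_{i+1}$. The prefix determines the masks of level $k$ at all stages above $i$, so the procedure can compute the corresponding $X_{k,i}$. It then does two things.

- It outputs the candidate that encodes the prefix on levels up to $p$ and uses these guesses on the later levels.
- For each $k$ with $i\ge1$, it explores every prefix of length $k-\Delta_i>p$ whose mask $u$ satisfies $\psi(X_{k,i},u)\ge1$.

It also outputs $\operatorname{sign}(y)$. By Step 1, each prefix leads to at most $L2^L$ longer ones. So there are $2^{O(L^2)}$ candidates.

For the analysis, follow the prefixes of the true message, starting at $p=0$. While some $k>p$ has $i=i(k-p)\ge1$ with $(k,i)$ informative, take the least such $k$ and replace $p$ by $k-\Delta_i$. This deterministic process stops at some $p^*$ within $L$ moves.

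The procedure reaches the true prefix of length $p^*$ except with probability $Le^{-2^L}$. The candidate $v^*$ associated with that prefix, whether or not it is reached, has expected regret
$$\sum_{k>p^*}r_{k,\,i(k-p^*)}\le2\Delta_1+3\sum_{i\ge1}\Delta_{i+1}g_i^{-1/3}=O(1).$$

If the prefix is missed, we use $\langle\theta,v^*-\operatorname{sign}(y)\rangle\le2\|y-\theta\|_1$. Since $\mathbb E\|y-\theta\|_1^2\le2d$, Cauchy–Schwarz bounds the added regret by $2\sqrt{2dLe^{-2^L}}=o(1)$. Hence $R_0=O(1)$.

*Step 5: conclusion.* By Lemma 7, some rule has profile at most $O(1)+O(L2^{-L/2})$ on $\mathcal T$. Bound this by a constant $R_1\ge1$. Every maximin rule has profile $\Omega(L)=\Omega(\log n)$ somewhere on $\mathcal T$, over $[-2d,2d]^D$.

Now replace $S$ by $\frac12\mathbf 1+S/(4d)$ and $Z$ by $Z/(4d)$. This divides all regrets by $4d$, preserves the class of maximin rules, and maps $[-2d,2d]^D$ onto $[0,1]^D$. The standard deviations become at most $1/(2d)\le n^{-1/2}$, and $R\doteq R_1/(4d)\ge1/n$. ∎

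**Proof of Theorem 5.** Put $\nu\doteq(4/\kappa)^{1/4}$, and assume $\nu\le1/56$.

*Step 1: a block of two signs.* The four sign vectors have values $\pm p$ and $\pm w$, where $p\doteq\theta_1+\theta_2$ and $w\doteq\theta_1-\theta_2$. Suppose we observe
$$\hat w=w+\xi,\qquad\hat p=p+\nu\xi+\nu^2\xi',$$
with $\xi,\xi'$ independent and standard normal. We give a rule whose expected value is at least $|p|-O(\nu^2)$ for all $p$ and $w$.

The statistic $\hat p-\nu\hat w=p-\nu w+\nu^2\xi'$ is independent of $\hat w$. Let $s$ be its sign and $a$ its absolute value. Put
$$\ell\doteq56\nu^2/a,\qquad\lambda\doteq\min(1,\ell\hat w^2)\cdot\mathbb 1\{|\hat w|\ge\max(1,8a)\}.$$
With probability $\lambda$, choose the option of value $\operatorname{sign}(\hat w)\,w$. Otherwise choose the option of value $sp$.

Condition on $\xi'$, and write $P\doteq\mathbb E\lambda$ and $\phi\doteq\min(|w|,w^2)$. Given $|\hat w|$, the first option has mean value $|w|\tanh(|w||\hat w|)$. This is at least $\frac34\phi$ when $|\hat w|\ge1$. So the regret against $|p|$ is at most $|p|-sp+Psp-\frac34P\phi$.

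Since $|sp-a|\le\nu|w|+\nu^2|\xi'|$, this is at most
$$3\nu^2|\xi'|+\Bigl[2(\nu|w|-a)_+-\tfrac14P\phi\Bigr]+P\Bigl[a-\tfrac14\phi\Bigr]+P\Bigl[\nu|w|-\tfrac14\phi\Bigr].$$
We bound the three bracketed terms in order.

- The first is positive only if $|w|>a/\nu\ge8a$. With probability above $\frac17$ we have $|\hat w|\ge|w|+1$, so $\frac14P\phi\ge\frac1{28}\min(\phi,\ell w^2)$. Here $\ell w^2/28\ge2\nu|w|$, and $2\nu|w|-\phi/28\le28\nu^2$. So the term is at most $28\nu^2$.
- The second is positive only if $|w|\le1$ or $|w|\le4a$. In the former case $P\le2\ell$. In the latter, $\lambda>0$ forces $|\hat w|\le2|\xi|$, so $P\le4\ell$. So the term is at most $4\ell a=224\nu^2$.
- The third is at most $\nu^2$.

Averaging over $\xi'$ proves the claim.

*Step 2: many blocks.* Take $K\doteq\lceil\nu^{-6}\rceil$ independent blocks, so $d=2K$, and multiply their errors by $K^{-1/2}$. Then the variance hypothesis of Lemma 7 holds with $\eta=1$. Let $T$ consist of the vectors whose two signs agree in every block. The maximum over $T$ is nonnegative, and
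$$\omega\ge\sqrt{2/\pi}\,\nu\sqrt K=\Omega(\nu^{-2}).$$

Apply Step 1 to each block, rescaled to errors $\sqrt2\zeta$. This gives a single candidate with $R_0=O(\nu^2\sqrt K)=O(\nu^{-1})$. By Lemma 7, some rule has profile at most $R=\Theta(\nu^{-1})$ on $\mathcal T$. Every maximin rule has profile $\Omega(\nu^{-2})=\Omega(\kappa^{1/4}R)$ somewhere on $\mathcal T$.

It remains to check the covariance. That of $(\xi,\nu\xi+\nu^2\xi')$ has determinant $\nu^4$ and trace at most $2$, so its condition number is at most $4\nu^{-4}=\kappa$. Passing from $(w,p)$ to $(\theta_1,\theta_2)$ preserves this number, and all blocks are independent and identical. Hence $\kappa(\Sigma)\le\kappa$. Each entry has variance $O(1/K)\le1$, and $n=O(K\log K)=O(\kappa^{3/2}\log\kappa)$. ∎
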